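\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\hH}{\widehat H}
\newcommand{\uk}{\underline{k}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\allowdisplaybreaks[1]

\title{Unscaled L-BFGS on nonsmooth functions:\\
a sharp memory threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asl and Overton~\cite{AO2026} proved that unscaled memoryless BFGS with an
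Armijo--Wolfe line search never stalls on the function
$a\abs{x^{(1)}}+\sum_{i=2}^n x^{(i)}$. We consider unscaled L-BFGS with any
memory $m$ on the functions $\psi(Px)+c^Tx$, where $\psi:\R^p\to\R$ is
Lipschitz, $P$ has rank $p$ and $c\notin\range(P^T)$, and show that stalling
is impossible on this class if and only if $m\ge p$.

When $m\ge p$, the function values of every infinite run diverge to $-\infty$
at least linearly in the number of iterations. When $p=m+1$, we give a maximum
of $m+2$ affine functions on which the method converges to a nonoptimal point,
from an open set of starting points and for every Armijo--Wolfe line search.
This answers, for every $m$, a question raised in~\cite{AO2021}.

We also show that the condition $a\ge\sqrt{3(n-1)}$ given in~\cite{AO2026} for
failure of scaled memoryless BFGS is necessary.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

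In two papers~\cite{AO2021,AO2026}, Asl and Overton analyzed L-BFGS-1, the
limited-memory BFGS method with one stored pair, on the convex function
\begin{equation}
 f(x)=a\abs{x^{(1)}}+\sum_{i=2}^n x^{(i)},\qquad r:=n-1\ge1,\quad a\ge\sqrt r.
 \label{eq:model}
\end{equation}
Although $f$ is unbounded below, the scaled method with the standard
bracketing line search converges to a finite point whenever
$a\ge\sqrt{3r}$~\cite[Section~2]{AO2026}. By contrast, Theorem~3.1
of~\cite{AO2026} states that the unscaled method, with any Armijo--Wolfe line
search, either finds a direction along which $f$ is unbounded below or drives
$f(x_k)$ to $-\infty$. That theorem concerns one stored pair and one kink. It
does not decide whether unscaled L-BFGS can converge to a nonoptimal point on
other functions, a question that goes back to~\cite[Section~5]{AO2021}.

We study L-BFGS-$m$, for every $m\ge1$, on the class
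\begin{equation}
 f(x)=\psi(Px)+c^Tx,\qquad P\in\R^{p\times n}\text{ of rank }p,\qquad
 c\notin\cV:=\range(P^T),
 \label{eq:class}
\end{equation}
where $1\le p<n$ and $\psi:\R^p\to\R$ is Lipschitz but need not be convex.
Such a function is affine and nonconstant along $\cV^\perp$, so it is unbounded
below and its gradients lie in $c+\cV$. We write
\begin{equation}
 \varepsilon:=\dist(0,c+\cV)>0,\qquad
 G:=\sup\norm{\nabla f(x)-\nabla f(\tilde x)}<\infty,
 \label{eq:constants}
\end{equation}
the supremum being taken over points of differentiability. The class contains
every maximum of $p+1$ affine functions with linearly independent gradients.
The function~\eqref{eq:model} has $p=1$, $\varepsilon=\sqrt r$ and $G=2a$.

Our main result is that the unscaled method avoids failure on the whole
class~\eqref{eq:class} exactly when $m\ge p$. Section~\ref{sec:success} treats
the case $m\ge p$ and gives an explicit rate of decrease that does not depend
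on $n$. Section~\ref{sec:failure} shows that with $m=p-1$ the method fails,
however the Armijo--Wolfe steps are chosen, on a direct analogue
of~\eqref{eq:model} with $p+1$ pieces. Section~\ref{sec:scaled} adds a short
proof that the bound $a\ge\sqrt{3r}$ for scaled L-BFGS-1 cannot be lowered.

Apart from~\cite{AO2021,AO2026}, the closest work concerns full BFGS. Xie and
W\"achter~\cite{XW2017} proved finite termination on convex functions with two
affine pieces that are unbounded below. Xie~\cite[Theorem~2]{Xie2026} proved
that the averages of $1/(g_k^TH_kg_k)$ diverge on any run with bounded
gradients and $g_k^Ts_k\to0$, from which it follows that full BFGS does not
fail on~\eqref{eq:class}. His potential is a geometrically weighted sum of the
principal minors of $H_k$, and the use of determinants as potentials goes back
to Powell~\cite{Powell1976}. These arguments require $H_{k+1}$ to be the update
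of $H_k$, which is no longer so once a pair is discarded. We place geometric
weights on the \emph{memory lengths} instead, and this is what produces the
condition $m\ge p$. Gebken~\cite{Gebken2025} showed, under assumptions on the
behavior of the quasi-Newton matrices, that the affine hull of the active
gradients at a limit contains zero, and that near a minimizer the first
iterates visit the pieces of the function one at a time. Both phenomena appear
below, with no assumptions on the matrices. Finally, Xie~\cite[Theorem~10]{Xie2026}
constructed a run of full BFGS that converges to a nonoptimal point of a convex
polyhedral function, a point at which this affine hull does contain zero. In
our example it does not, and the failure is due to limited memory alone.

\subsection{Scaled and unscaled L-BFGS-\texorpdfstring{$m$}{m}}

Let $f$ be differentiable at $x_0$, write $g_k=\nabla f(x_k)$, and set
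$d_k=-H_kg_k$ and $x_{k+1}=x_k+t_kd_k$. Put
\[
 s_k=x_{k+1}-x_k,\quad y_k=g_{k+1}-g_k,\quad \sigma_k=s_k^Ty_k,\quad
 z_k=s_k/\sigma_k,\quad V_k=I-y_kz_k^T,
\]
so that $z_k^Ty_k=1$ and $V_ky_k=0$. The BFGS update defined by the $k$th pair
is
\begin{equation}
 H\mapsto V_k^THV_k+\sigma_kz_kz_k^T.
 \label{eq:update}
\end{equation}
Let $\uk=\max\{0,k-m\}$. L-BFGS-$m$ obtains $H_k$ by applying the updates
$\uk,\ldots,k-1$, in this order, to a matrix $h_kI$, with $h_0=1$;
see~\cite[Section~7.2]{NW2006}. With $W_{j,k}=V_jV_{j+1}\cdots V_{k-1}$ and
$W_{k,k}=I$, this gives
\begin{equation}
 \hH_k:=\frac{H_k}{h_k}=W_{\uk,k}^TW_{\uk,k}
 +\sum_{j=\uk}^{k-1}\frac{\sigma_j}{h_k}\,W_{j+1,k}^Tz_jz_j^TW_{j+1,k}.
 \label{eq:product}
\end{equation}
The scaled method uses $h_k=\gamma_k:=\sigma_{k-1}/\norm{y_{k-1}}^2$ for
$k\ge1$, and the unscaled method uses $h_k=1$. Theorems~\ref{thm:success}
and~\ref{thm:failure} need only $h_k\ge1$, so they also cover the safeguarded
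scaling $h_k=\max\{\gamma_k,1\}$.

\subsection{Line search conditions and basic facts}
\label{sec:linesearch}

Fix $0<c_1<c_2<1$. An Armijo--Wolfe step is a number $t_k>0$ such that $f$ is
differentiable at $x_{k+1}$ and
\begin{align}
 f(x_{k+1})&\le f(x_k)+c_1t_kg_k^Td_k, \label{eq:armijo}\\
 g_{k+1}^Td_k&\ge c_2g_k^Td_k. \label{eq:wolfe}
\end{align}
Define
\[
 \delta_k=-g_k^Ts_k,\qquad \theta_k=\delta_k/\sigma_k=-g_k^Tz_k,\qquad
 q_k=g_k^T\hH_kg_k.
\]
The Wolfe condition says that $\sigma_k\ge(1-c_2)\delta_k$, and $z_k$ is a
multiple of $\hH_kg_k$. Hence every accepted step satisfies
\begin{equation}
 f(x_k)-f(x_{k+1})\ge c_1\delta_k,\qquad
 0<\theta_k\le\frac1{1-c_2},\qquad
 z_k=-\frac{\theta_k}{q_k}\hH_kg_k=\frac{\hH_kg_k}{y_k^T\hH_kg_k}.
 \label{eq:basic}
\end{equation}
The vector $W_{\uk,k}g_k$ differs from $g_k$ by a linear combination of
$y_{\uk},\ldots,y_{k-1}$, so~\eqref{eq:product} yields
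\begin{equation}
 q_k\ge\norm{W_{\uk,k}g_k}^2\ge\dist\bigl(0,\aff\{g_{\uk},\ldots,g_k\}\bigr)^2.
 \label{eq:qlower}
\end{equation}

Following~\cite{AO2021,AO2026}, for a function that is unbounded below we say
that the method \emph{fails} if it generates an infinite sequence with
$\{f(x_k)\}$ bounded below. It \emph{succeeds} if $f(x_k)\to-\infty$, or if it
stops, for want of an Armijo--Wolfe step, at a direction along which $f$ is
unbounded below.

On the larger class~\eqref{eq:class} the method could also stop because a
search ray runs inside the set where $f$ is not differentiable. This is the
only other possibility: if $f$ is bounded below on the ray and differentiable
at almost all of its points, an Armijo--Wolfe step exists
(cf.~\cite[Theorem~4.5]{LO2013}). Indeed, the Lipschitz function
$t\mapsto f(x_k+td_k)-f(x_k)-c_1tg_k^Td_k$ is negative between $0$ and its
first positive zero, so its derivative is positive on a subset of that interval
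of positive measure, and almost every $t$ in this subset is acceptable.
For~\eqref{eq:model} the third possibility never arises, since a search ray
meets the kink at most once. Nor does it arise, for almost every $x_0$, when
the unscaled method is applied to a maximum of finitely many distinct affine
functions with rational steplengths, such as those of the bracketing
search~\cite[Algorithm~2]{AO2021}. In that case all the vectors $x_k-x_0$
belong to a countable set that does not depend on $x_0$. So unless $x_0$ lies
on one of countably many hyperplanes, no two pieces agree at any iterate, and
each search ray contains only finitely many kinks.

\section{Success of unscaled L-BFGS-\texorpdfstring{$m$ when $m\ge p$}{m when m is at least p}}
\label{sec:success}

The proof of~\cite[Theorem~3.1]{AO2026} rests on a scalar recurrence for the
slope of $d_k$, which is available because all the $y_k$ are parallel. In its
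place we follow the determinant of a matrix that combines the L-BFGS matrices
of all memories from $0$ to $m$, with weight $\lambda^l$ on memory $l$. A step
that decreases $f$ very little costs a factor of order $\lambda$ in $p-1$
directions and gains a factor of order $\lambda^{-m}$ in the remaining one.

\begin{theorem}[Extension of {\cite[Theorem~3.1]{AO2026}}]
\label{thm:success}
Let $f$ be given by~\eqref{eq:class}, let $m\ge p$, and define
\begin{equation}
 \lambda=\max\left\{2,\;
 \left(\frac{2^{p+1}G^2}{(1-c_2)^2\varepsilon^2}\right)^{1/(m-p+1)}\right\}.
 \label{eq:lambda}
\end{equation}
Apply L-BFGS-$m$ with $h_k\ge1$ and any Armijo--Wolfe line search, starting
from any point where $f$ is differentiable. After $N$ accepted steps,
\begin{equation}
 f(x_N)\le f(x_0)-\frac{c_1(1-c_2)\varepsilon^2}{2^{p+1}\lambda^{p-1}}
 \Bigl(N-2p\log(2\lambda^m)\Bigr).
 \label{eq:rate}
\end{equation}
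In particular, the method never fails.
\end{theorem}

\begin{proof}
For $0\le l\le m$, let $M_k^{(l)}$ be the result of applying to $I$ the updates
$\max\{0,k-l\},\ldots,k-1$. All these matrices are built from the pairs of the
one given run. They are positive definite, and
\[
 M_k^{(0)}=M_0^{(l)}=I,\qquad
 M_{k+1}^{(l+1)}=V_k^TM_k^{(l)}V_k+\sigma_kz_kz_k^T\quad(l<m).
\]
Since $h_k\ge1$, \eqref{eq:product} shows that $\hH_k\preceq M_k^{(m)}$. Define
\begin{equation}
 S_k=\sum_{l=0}^m\lambda^lM_k^{(l)},\qquad\text{so that}\qquad
 S_k\succeq I,\quad S_k\succeq\lambda^m\hH_k.
 \label{eq:S}
\end{equation}
As $\lambda\ge2$, we have $\sum_{l=0}^m\lambda^l\le2\lambda^m$. Hence
$S_0\preceq2\lambda^mI$ and
\[
 S_{k+1}=I+\sum_{l=0}^{m-1}\lambda^{l+1}
 \bigl(V_k^TM_k^{(l)}V_k+\sigma_kz_kz_k^T\bigr)
 \preceq I+\lambda V_k^TS_kV_k+2\lambda^m\sigma_kz_kz_k^T.
\]
Every $w\in\R^n$ can be written as $w=V_kw+(z_k^Tw)y_k$, and
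$\norm{y_k}\le G$, so
\[
 I\preceq2V_k^TV_k+2G^2z_kz_k^T\preceq\lambda V_k^TS_kV_k+2G^2z_kz_k^T.
\]
Combining the last two displays gives
\begin{equation}
 S_{k+1}\preceq2\lambda\,V_k^TS_kV_k+2(\lambda^m\sigma_k+G^2)\,z_kz_k^T.
 \label{eq:Sstep}
\end{equation}

We shall use the following form of the classical determinant formula for the
BFGS update. If $S\in\R^{p\times p}$ is positive definite, $z^Ty=1$,
$V=I-yz^T$ and $\alpha,\beta>0$, then
\begin{equation}
 \det(\alpha V^TSV+\beta zz^T)=\alpha^{p-1}\beta\,(z^TS^{-1}z)\det S.
 \label{eq:detidentity}
\end{equation}
To verify it, replace $y$ by $S^{1/2}y$ and $z$ by $S^{-1/2}z$, which reduces
it to the case $S=I$. Take an orthonormal basis of $z^\perp$ and append $y$.
The resulting basis has determinant $\pm1/\norm z$. Since $V$ fixes $z^\perp$
and annihilates $y$, the quadratic form $\alpha V^TV+\beta zz^T$ has the matrix
$\operatorname{diag}(\alpha,\ldots,\alpha,\beta)$ in this basis,
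and~\eqref{eq:detidentity} follows.

Let the columns of $Q\in\R^{n\times p}$ be an orthonormal basis of $\cV$, and
set
\[
 \tilde S_k=Q^TS_kQ,\qquad \tilde y_k=Q^Ty_k,\qquad \tilde z_k=Q^Tz_k,\qquad
 D_k=\det\tilde S_k.
\]
Because $y_k\in\cV$, we have $\tilde z_k^T\tilde y_k=1$ and
$V_kQ=Q(I-\tilde y_k\tilde z_k^T)$. Therefore~\eqref{eq:Sstep}
and~\eqref{eq:detidentity} imply
\begin{equation}
 D_{k+1}\le2^p\lambda^{p-1}(\lambda^m\sigma_k+G^2)\,
 (\tilde z_k^T\tilde S_k^{-1}\tilde z_k)\,D_k.
 \label{eq:Dstep}
\end{equation}
By~\eqref{eq:qlower} we have $q_k\ge\varepsilon^2$. Using~\eqref{eq:basic}, the
Cauchy--Schwarz inequality for $\hH_k$ and~\eqref{eq:S}, we obtain for every $w$
\[
 (z_k^Tw)^2=\frac{\theta_k^2}{q_k^2}(g_k^T\hH_kw)^2
 \le\frac{\theta_k^2}{q_k}\,w^T\hH_kw
 \le\frac{\theta_k^2}{\lambda^m\varepsilon^2}\,w^TS_kw.
\]
The choice $w=Q\tilde S_k^{-1}\tilde z_k$ gives
$\tilde z_k^T\tilde S_k^{-1}\tilde z_k\le\theta_k^2/(\lambda^m\varepsilon^2)$.
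Substituting this in~\eqref{eq:Dstep}, and using $\sigma_k\theta_k=\delta_k$,
$\theta_k\le1/(1-c_2)$ and~\eqref{eq:lambda}, we arrive at
\begin{equation}
 \frac{D_{k+1}}{D_k}
 \le\xi_k+\frac{2^pG^2}{(1-c_2)^2\varepsilon^2\lambda^{m-p+1}}
 \le\xi_k+\frac12,\qquad
 \xi_k:=\frac{2^p\lambda^{p-1}\delta_k}{(1-c_2)\varepsilon^2}.
 \label{eq:key}
\end{equation}
Now $D_N\ge1$, $D_0\le(2\lambda^m)^p$ and $\log(\xi_k+\frac12)\le\xi_k-\frac12$.
It follows that
\[
 \sum_{k=0}^{N-1}\xi_k\ge\frac N2-p\log(2\lambda^m).
\]
Since $f(x_0)-f(x_N)\ge c_1\sum_{k<N}\delta_k$, this proves~\eqref{eq:rate}.
\end{proof}

By Section~\ref{sec:linesearch}, unscaled L-BFGS-$m$ therefore always succeeds
on~\eqref{eq:model}, for every $m\ge1$. On that function the decrease of $c_1r$
per step found in~\cite{AO2026} for $m=1$ also persists for all $m$. Indeed, in
an infinite run $y_{k+1}=-y_k$, so $H_{k+1}y_{k+1}=-s_k$, and~\eqref{eq:basic}
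gives $q_{k+1}/\theta_{k+1}=g_{k+1}^Ts_k=\sigma_k(1-\theta_k)$. Thus
$\theta_k<1$ for all $k$. Keeping the first and last terms
of~\eqref{eq:product}, we get
$\sigma_k(1-\theta_k)>q_{k+1}\ge r+\sigma_k(1-\theta_k)^2$, that is,
$\delta_k(1-\theta_k)>r$.

The proof of Theorem~\ref{thm:success} also restricts the points at which the
method can stall on any convex polyhedral function, whether or not it is
bounded below.

\begin{corollary}
\label{cor:polyhedral}
Let $f$ be a maximum of finitely many affine functions. If L-BFGS-$m$ with
$h_k\ge1$ and any Armijo--Wolfe line search generates an infinite sequence
converging to $\bar x$, then
\[
 0\in\aff\partial f(\bar x)\qquad\text{or}\qquad\dim\partial f(\bar x)\ge m+1.
\]
In particular, if the gradients of the pieces active at $\bar x$ are linearly
independent, then there are at least $m+2$ of them.
\end{corollary}

\begin{proof}
Suppose that neither alternative holds, and write
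$\aff\partial f(\bar x)=c+\cV$. For large $k$ we have
$g_k\in\partial f(\bar x)$. Since $y_k\ne0$, the dimension $p$ of $\cV$
satisfies $1\le p\le m$. Let $\varepsilon=\dist(0,c+\cV)$ and let $G$ be the
diameter of $\partial f(\bar x)$. The derivation of~\eqref{eq:key} used only
that $g_{\uk},\ldots,g_{k+1}\in c+\cV$ and $\norm{y_k}\le G$,
so~\eqref{eq:key} holds for all large $k$. As $f(x_k)$ converges,
$\delta_k\to0$. Hence $D_k\to0$, contradicting $D_k\ge1$.
\end{proof}

The first alternative is weaker than optimality, and we do not claim that
$\bar x$ is a minimizer when it holds.

\section{Failure of unscaled L-BFGS-\texorpdfstring{$m$ when $m<p$}{m when m is less than p}}
\label{sec:failure}

Let $u_0,\ldots,u_p\in\R^p$ be the vertices of a regular simplex, normalized so
that $\norm{u_i}=1$ and $u_i^Tu_j=-1/p$ for $i\ne j$. Write $x'$ for the vector
of the first $p$ components of $x$, and consider
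\begin{equation}
 f(x)=a\max_{0\le i\le p}u_i^Tx'+\sum_{i=p+1}^nx^{(i)},\qquad r:=n-p\ge1.
 \label{eq:simplex}
\end{equation}
This convex function belongs to the class~\eqref{eq:class}, and for $p=1$ it
is~\eqref{eq:model}. By Theorem~\ref{thm:success}, the unscaled method never
fails on it when $m\ge p$. We now remove one stored pair.

\begin{theorem}
\label{thm:failure}
For every $m\ge1$ and $0<c_1<c_2<1$ there is a constant $C=C(m,c_1,c_2)$ with
the following property. Let $f$ be given by~\eqref{eq:simplex} with $p=m+1$.
Suppose that the numbers $u_i^Tx_0'$, $0\le i\le p$, are distinct and that
\begin{equation}
 a\ge C\max\bigl\{\sqrt r,\ \norm{x_0'}\bigr\}.
 \label{eq:alarge}
\end{equation}
Apply L-BFGS-$m$ with $h_k\ge1$. Then Armijo--Wolfe steps exist at every
iteration and, however they are chosen, $x_k$ converges to a point $\bar x$
with $\bar x'=0$. Thus the method fails.
\end{theorem}

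When the steps are short, the $m+1$ most recently visited pieces have almost
the same slope along $d_k$, so the Wolfe condition forces the method onto the
one remaining piece. The main task is to show that this cycle is stable, in the
sense that $d_k$ never builds up a large component along the subspace $x'=0$.

\begin{proof}
Put $\nu=m+2$ and $\kappa=a\sqrt{\nu/p}$. Since $f$ is positively homogeneous,
dividing both $f$ and $x_0$ by $\kappa$ divides every $x_k$, $s_k$ and $y_k$ by
$\kappa$, and changes neither the matrices $H_k$ nor the acceptable
steplengths. We may therefore assume that
\[
 f(x)=\varphi(x)+\varepsilon e^Tx,\qquad\varphi(x)=\max_{0\le i\le p}v_i^Tx,
\]
where $v_i=\sqrt{p/\nu}\,(u_i,0)$, $e=(0,\one)/\sqrt r$ with $\one\in\R^r$ the
vector of ones, and $\varepsilon=\sqrt r/\kappa$. Then
\begin{equation}
 v_i^Tv_i=1-\frac1\nu,\qquad v_i^Tv_j=-\frac1\nu\quad(i\ne j),\qquad
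 \sum_iv_i=0,\qquad e^Tv_i=0.
 \label{eq:gram}
\end{equation}
In particular $\varphi\ge0$. By~\eqref{eq:alarge}, both $\varepsilon$ and
$\varphi(x_0)$ are at most $1/C$. We shall take $C\ge1$, so that
$\norm{g_k}\le\sqrt2$ and $\norm{y_k}\le\sqrt2$. Note also that
$d_k\in\operatorname{span}\{g_0,\ldots,g_k\}$, by~\eqref{eq:product} and
induction.

We first fix the constants. If $\sum_i\mu_i=1$ and at most $m+1$ of the $\mu_i$
are nonzero, then $\norm{\sum_i\mu_iv_i}^2=\sum_i\mu_i^2-1/\nu\ge1/(m+1)-1/\nu$.
So~\eqref{eq:qlower} gives
\begin{equation}
 q_k\ge q_*:=\frac1{(m+1)(m+2)}.
 \label{eq:qstar}
\end{equation}
If $\norm{z_j}\le b$ and $\sigma_j\le1$ for all $j<k$, then~\eqref{eq:product}
gives $\norm{\hH_k}\le B(b):=(1+2b)^{2m}(1+mb^2)$, and by~\eqref{eq:basic} any
step accepted at iteration $k$ satisfies
\begin{equation}
 \norm{z_k}\le F(b):=\frac{2B(b)}{(1-c_2)q_*},\qquad
 \theta_k=\frac{q_k}{-y_k^T\hH_kg_k}\ge\frac{q_*}{2B(b)}.
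 \label{eq:crude}
\end{equation}
The function $F$ is increasing and $F(b)\ge\max\{b,2\}$. Let $K\ge2$ be the
value at $0$ of the $m$-fold iterate of $F$, and let $\theta_*=q_*/(2B(K))$.
Let $\eta\in(0,1]$ be a small number and set $C=2/(c_1\theta_*\eta)$, so that
\begin{equation}
 \varepsilon\le\eta,\qquad\varphi(x_0)\le\tfrac12c_1\theta_*\eta.
 \label{eq:small}
\end{equation}
Below, $O(\eta)$ denotes a quantity whose norm is at most $\eta$ times a
constant depending only on $m$, $c_1$ and $c_2$, and in particular not on $k$
or $\eta$. We impose finitely many smallness conditions on $\eta$, each
depending only on $m$, $c_1$ and $c_2$.

Suppose that $x_0,\ldots,x_k$ have been generated and that
\begin{equation}
 \norm{z_j}\le K\quad\text{and}\quad\sigma_j\le\eta\qquad\text{for all }j<k.
 \label{eq:induction}
\end{equation}
This is vacuous for $k=0$. We show that an Armijo--Wolfe step exists at
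iteration $k$, and that every such step gives $\norm{z_k}\le K$ and
$\sigma_k\le\eta$. Whatever we deduce from~\eqref{eq:induction} about iteration
$k$ holds at the earlier iterations as well, with the same constants.

\medskip
\emph{Step 1: the stored gradient differences are almost annihilated.}
We claim that
\begin{equation}
 \hH_ly_j=O(\eta)\qquad\text{whenever }0\le j<l\le k\text{ and }l-j\le m.
 \label{eq:hereditary}
\end{equation}
This is an approximate form of the hereditary secant property of L-BFGS with
conjugate steps~\cite{Nocedal1980}. By~\eqref{eq:basic} and~\eqref{eq:qstar},
each instance of~\eqref{eq:hereditary} implies, once a step has been accepted
at iteration $l$, that
\begin{equation}
 z_l^Ty_j=-\frac{\theta_l}{q_l}\,g_l^T\hH_ly_j=O(\eta).
 \label{eq:conjugate}
\end{equation}
We prove the claim by induction on $l-j$. For $j<i<l$ the inductive hypothesis
gives $z_i^Ty_j=O(\eta)$, so $V_iy_j=y_j+O(\eta)$. Hence
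$W_{j+1,l}y_j=y_j+O(\eta)$, which is also true when $l=j+1$. Since $V_jy_j=0$,
we get $W_{\underline l,l}y_j=O(\eta)$. The sum in~\eqref{eq:product} is
$O(\eta)$ by~\eqref{eq:induction}, so~\eqref{eq:hereditary} follows. The
induction has at most $m$ stages, so its constants do not depend on $k$.

\medskip
\emph{Step 2: a step exists, and it leads to a new piece.}
Call a piece \emph{old} if its gradient is among $g_{\uk},\ldots,g_k$, and
\emph{new} otherwise. We measure slopes along $\hat d=-\hH_kg_k$, a positive
multiple of $d_k$. By~\eqref{eq:hereditary} and~\eqref{eq:qstar}, for small
$\eta$ the old pieces have slopes
\begin{equation}
 g_j^T\hat d=-q_k+\sum_{i=j}^{k-1}y_i^T\hH_kg_k=-q_k+O(\eta)<-c_2q_k,
 \qquad\uk\le j\le k.
 \label{eq:oldslopes}
\end{equation}
So the Wolfe condition can hold only on a new piece. Applied at the earlier
iterations, this shows that $g_{\uk},\ldots,g_k$ are distinct.

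If $k\ge m$, there is consequently exactly one new piece. If $k<m$, let $i$ and
$i'$ be two different new pieces. By~\eqref{eq:gram}, $v_i-v_{i'}$ is orthogonal
to $g_0,\ldots,g_k$, and hence to $d_0,\ldots,d_k$. The difference between the
two pieces is thus constant on the search ray and equal to its value at $x_0$,
which is nonzero by assumption. In both cases the new pieces have a common
slope, and one of them lies strictly above the other new pieces on the whole
ray. The slopes of all $\nu$ pieces add up to
$\nu\varepsilon e^T\hat d=O(\eta)$, while those of the old pieces add up to at
most $-q_*$. For small $\eta$ the common slope of the new pieces is therefore
positive.

Only one piece is active at $x_k$, and it is old. So there is $\tau_1>0$ such
that the largest new piece is the only active piece at $x_k+\tau\hat d$ for
$\tau>\tau_1$, whereas an old piece is active for $\tau\le\tau_1$. For
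$0<\tau\le\tau_1$ the Armijo inequality holds strictly,
by~\eqref{eq:oldslopes} and $c_1<c_2$. Since $f$ is convex and tends to
$+\infty$ along the ray, the Armijo inequality holds precisely on an interval
$[0,\tau_2]$ with $\tau_1<\tau_2<\infty$. The Armijo--Wolfe steps are exactly
those with $\tau\in(\tau_1,\tau_2]$.

Fix any such step. The pieces are visited cyclically, so after renumbering them
we have
\[
 g_j=v_j+\varepsilon e\quad(j\le k+1),\qquad y_j=v_{j+1}-v_j\quad(j\le k),
\]
where the subscripts of $v$ are read modulo $\nu$.

\medskip
\emph{Step 3: the bound on $z_k$.}
If $k<m$, then $k+1$ applications of~\eqref{eq:crude} give $\norm{z_k}\le K$.
To treat $k\ge m$, put $\zeta_j=e^Tz_j$. The vectors $y_{k-m},\ldots,y_k$ form
a basis of the span of the $v_i$, with a Gram matrix that depends only on $m$.
By~\eqref{eq:gram}, their inner products with $v_{k+1}$ are $0,\ldots,0,1$.
By~\eqref{eq:conjugate}, their inner products with $z_k$ are
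$O(\eta),\ldots,O(\eta),1$. As $z_k$ lies in the span of $e$ and the $v_i$, it
follows that
\begin{equation}
 z_k=v_{k+1}+\zeta_ke+O(\eta)\qquad(k\ge m).
 \label{eq:zform}
\end{equation}
It suffices to prove that $\zeta_k=O(\eta)$, for then
$\norm{z_k}\le1+O(\eta)\le K$ when $\eta$ is small.

We start with the early iterations. For any $l\le k$ let
$\omega_l=\max_{j<l}\abs{\zeta_j}$, with $\omega_0=0$. Since
$V_je=e-\zeta_jy_j$, we have $W_{j,l}e=e+O(\omega_l)$ and
$z_j^TW_{j+1,l}e=O(\omega_l)$ for $\underline l\le j<l$, with the same
convention on constants. Also $e^TW_{\underline l,l}g_l=\varepsilon$, because
$e^Ty_j=0$. Thus~\eqref{eq:product} gives
$e^T\hH_lg_l=\varepsilon+O(\omega_l)$, and~\eqref{eq:basic} gives
$\zeta_l=O(\eta+\omega_l)$. Using this at most $2m$ times, we find
\begin{equation}
 \zeta_l=O(\eta)\qquad(l\le k,\ l<2m).
 \label{eq:zetastart}
\end{equation}

Now let $k\ge2m$, so that~\eqref{eq:zform} applies to all the stored pairs.
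For the next calculation only, shift the subscripts so that these pairs are
numbered $1,\ldots,m$. The current gradient is then $v_{m+1}+\varepsilon e$,
and the next one is $v_{m+2}+\varepsilon e$. Set
\[
 \bar z_j=v_{j+1}+\zeta_je,\qquad\bar V_j=I-y_j\bar z_j^T,\qquad
 \bar W=\bar V_1\cdots\bar V_m.
\]
Since $\abs{\zeta_j}\le K$, equations~\eqref{eq:product}, \eqref{eq:small},
\eqref{eq:induction} and~\eqref{eq:zform} show that
$\hH_kg_k=\bar W^T\bar Wv_{m+1}+O(\eta)$.

If $w=\sum_i\mu_iv_i$ with $\sum_i\mu_i=1$, then $\bar z_j^Tw=\mu_{j+1}-1/\nu$.
So $\bar V_j$ leaves the weight $1/\nu$ on $v_{j+1}$ and moves the rest of
$\mu_{j+1}$ to $v_j$. Applying $\bar V_m,\ldots,\bar V_1$ in turn gives
\[
 \bar Wv_{m+1}=\frac{2v_1+v_2+\cdots+v_{m+1}}\nu=\frac{v_1-v_{m+2}}\nu.
\]
Next let $w_j=v_1-v_{m+2}+\bar z_1+\cdots+\bar z_j$ for $0\le j\le m$.
By~\eqref{eq:gram} we have $y_j^Tw_{j-1}=-1$, and so $\bar V_j^Tw_{j-1}=w_j$,
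for $1\le j\le m$. Therefore
\[
 \bar W^T\bar Wv_{m+1}=\frac{w_m}\nu
 =-\frac2\nu\Bigl(v_{m+2}-\frac12\sum_{j=1}^m\zeta_j\,e\Bigr).
\]
The inner product of this vector with the new gradient difference
$v_{m+2}-v_{m+1}$ is $-2/\nu$. Returning to the original subscripts, the last
formula in~\eqref{eq:basic} gives, for small $\eta$,
\begin{equation}
 \zeta_k=-\frac12\sum_{j=k-m}^{k-1}\zeta_j+O(\eta)\qquad(k\ge2m).
 \label{eq:zetarec}
\end{equation}

The characteristic polynomial of this recurrence is
$\chi(\rho)=2\rho^m+\rho^{m-1}+\cdots+1$, and
\[
 (\rho-1)\chi(\rho)=\rho^m(2\rho-1)-1.
\]
If $\abs\rho\ge1$ and $\rho\ne1$, then $\abs{2\rho-1}>1$, so $\chi(\rho)\ne0$.
Moreover $\chi(1)=m+2$. Hence the companion matrix $E$ of the recurrence has
spectral radius less than one, and $\sum_{i\ge0}\norm{E^i}$ is a finite number
depending only on $m$. The vectors $Z_l=(\zeta_l,\ldots,\zeta_{l-m+1})^T$
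satisfy $Z_{2m-1}=O(\eta)$ by~\eqref{eq:zetastart}, and $Z_l=EZ_{l-1}+O(\eta)$
for $2m\le l\le k$ by~\eqref{eq:zetarec}. It follows that $\zeta_k=O(\eta)$,
with a constant independent of $k$, as required.

\medskip
\emph{Step 4: the bound on $\sigma_k$.}
For $j\le k$ we now know that $\abs{\zeta_j}\le K$, and $\theta_j\ge\theta_*$
by~\eqref{eq:crude}. The Armijo condition gives, for small $\eta$,
\[
 \varphi(x_j)-\varphi(x_{j+1})
 =f(x_j)-f(x_{j+1})+\varepsilon\sigma_j\zeta_j
 \ge(c_1\theta_*-\eta K)\sigma_j\ge\tfrac12c_1\theta_*\sigma_j.
\]
Summing over $j$ and using $\varphi\ge0$ and~\eqref{eq:small}, we obtain
$\sum_{j\le k}\sigma_j\le\eta$. In particular $\sigma_k\le\eta$, which
completes the induction.

\medskip
The run is therefore infinite, and
\begin{equation}
 \sum_{k=0}^\infty\norm{s_k}\le K\sum_{k=0}^\infty\sigma_k\le K\eta.
 \label{eq:length}
\end{equation}
So $x_k$ converges to a point $\bar x$, and $f(x_k)\downarrow f(\bar x)>-\infty$.
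Every piece is visited infinitely often, so the numbers $v_i^T\bar x$ are all
equal. Their sum is zero, and hence $\bar x'=0$.
\end{proof}

For fixed $a\ge C\sqrt r$, Theorem~\ref{thm:failure} applies to every starting
point in the cylinder $\norm{x_0'}\le a/C$ outside finitely many hyperplanes.
For any fixed $x_0$ outside these hyperplanes, it applies to all sufficiently
large $a$. We have not determined the best value of $C$. The bracketing
search~\cite[Algorithm~2]{AO2021} is covered: by Step~2 its bracket always
contains the interval of acceptable steps, so it returns one of them after
finitely many trials.

If $m<p<n$, the function with $m+2$ pieces used above belongs to the
class~\eqref{eq:class} for this $p$ as well, with $P$ the projection on the
first $p$ coordinates. Hence \emph{unscaled L-BFGS-$m$ avoids failure on the
whole class~\eqref{eq:class} if and only if $m\ge p$}. The gradients of the
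$m+2$ pieces are linearly independent, so the number $m+2$ in
Corollary~\ref{cor:polyhedral} is also best possible.

The failure does not depend on $f$ being unbounded below.

\begin{corollary}
\label{cor:coercive}
For every $m\ge1$ and $0<c_1<c_2<1$ there are a coercive convex polyhedral
function on $\R^{m+2}$ and a nonempty open set of starting points from which
unscaled L-BFGS-$m$, with any Armijo--Wolfe line search, converges to a point
that is not a minimizer.
\end{corollary}

\begin{proof}
Take $f$ as in Theorem~\ref{thm:failure} with $n=m+2$, and a bounded open set
of starting points to which the theorem applies. By~\eqref{eq:length}, all runs
from this set stay in one closed ball. The longest step satisfying the Armijo
condition is acceptable, by Step~2, so the ball contains every point of a
search ray at which that condition holds. Choose $R$ such that
$f(x)>\norm x_1-R$ on the ball, and put $\tilde f(x)=\max\{f(x),\norm x_1-R\}$.
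Then $\tilde f\ge f$ everywhere, with equality on a neighborhood of the ball.
A step that violates the Armijo condition for $f$ therefore violates it for
$\tilde f$, and the other steps are judged alike for the two functions. So $f$
and $\tilde f$ have the same runs from this set. Near the limit $\tilde f=f$,
and $f$ decreases along $-e$.
\end{proof}

\section{The exact threshold for scaled L-BFGS-1}
\label{sec:scaled}

We return to~\eqref{eq:model}. Section~2 of~\cite{AO2026} shows that scaled
L-BFGS-1 with the bracketing search fails whenever $a\ge\sqrt{3r}$. The
recurrence used there also yields the converse.

\begin{theorem}
\label{thm:scaled}
Let $\sqrt r\le a<\sqrt{3r}$ and $x_0^{(1)}\ne0$. Scaled L-BFGS-1 applied
to~\eqref{eq:model} with any Armijo--Wolfe line search stops, at a direction
along which $f$ is unbounded below, after fewer than $2+3(a^2-r)/(3r-a^2)$
accepted steps.
\end{theorem}

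\begin{proof}
By symmetry we may take $x_0^{(1)}>0$. Each accepted step changes the gradient,
so $x_k^{(1)}$ has the sign $(-1)^k$. For an accepted step put
$\beta_k=(-1)^kd_k^{(2)}/d_k^{(1)}$, so that $\beta_0=1/a$. Formula~(25)
of~\cite{AO2021}, which holds for every $a$, reads
\[
 d_k=-\gamma_k\left[\begin{array}{c}(-1)^k(a-r\beta_{k-1})\\[2pt]
 (1-a\beta_{k-1}+2r\beta_{k-1}^2)\one\end{array}\right],\qquad k\ge1.
\]
If a step is accepted at iteration $k\ge1$, then $d_k$ points toward the kink.
Hence $\beta_{k-1}<a/r$ and
\[
 \beta_k-\beta_{k-1}
 =\frac{1-2a\beta_{k-1}+3r\beta_{k-1}^2}{a-r\beta_{k-1}}.
\]
The numerator is at least $1-a^2/(3r)>0$. So the $\beta_j$ are positive and
increasing, and the denominator is less than $a$. It follows that
\[
 \frac1a+\frac{k-1}a\Bigl(1-\frac{a^2}{3r}\Bigr)\le\beta_{k-1}<\frac ar,
\]
that is, $k+1<2+3(a^2-r)/(3r-a^2)$. This bounds the number of accepted steps.
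By Section~\ref{sec:linesearch}, $f$ is unbounded below along the last
direction.
\end{proof}

Together with~\cite{AO2026}, this shows that scaled L-BFGS-1 with the
bracketing search fails on~\eqref{eq:model} if and only if $a\ge\sqrt{3(n-1)}$.

\end{document}
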